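\documentclass[final,leqno]{siamltex}

\usepackage{amsfonts,amsmath,amssymb}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\dist}{dist}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Equilibrium selection by Poisson random intervention times in nonzero-sum Dynkin games of attrition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the high-intensity limit of two-player wars of attrition on a finite horizon in which each player can stop only at the arrival times of her own Poisson process. The payoffs are continuous and may be path dependent, and the player who stops pays a fee. We assume that the second mover's payoff is a supermartingale exceeding her other payoffs by bounded amounts, and that expected declines of the payoffs have a uniform modulus. Without the Poisson constraint, such a game can have several subgame-perfect outcomes for an open set of fees. We prove that for almost every pair of fees, as the intensities tend to infinity with a fixed ratio, all Nash equilibria converge in payoffs and outcome to one pure equilibrium. Its outcome is the only subgame-perfect one that settles the last instant by Zeuthen's concession rule, weighted by the intensities. If the modulus is linear and the last instant is not contested, the payoffs converge at rate $\lambda^{-1/2}$ for almost every fee and on average over fees, and the averaged bound is sharp in the worst case. Without a uniform modulus, convergence can fail for an open set of fees.
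\end{abstract}

\begin{keywords}
constrained Dynkin game, war of attrition, penalized BSDE system, equilibrium selection, comparison principle.
\end{keywords}

\begin{AMS} 60G40, 91A55, 91A15, 60H30. \end{AMS}

\section{Introduction}
In a Dynkin game each of two players picks a stopping time, and the earlier time ends the game. Player $i$ receives $L^i$ if she stops first, $U^i$ if her opponent does, and $\xi^i$ if nobody stops before a deadline $T$. When $L^i\le U^i$, each player would like the other to stop, and the game is a war of attrition.

Liang and Sun \cite{LS} introduced zero-sum games in which stopping is possible only at Poisson arrival times. They showed that the value solves a penalized backward stochastic differential equation (BSDE). Using the convergence of penalized to reflected BSDEs \cite{CK}, they deduced that it tends to the value of the standard game as the intensity $\lambda$ grows. In the zero-sum theory, therefore, a small liquidity friction has a small effect.

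For nonzero-sum games, it is not clear what the corresponding statement should be. The standard game has equilibria under general conditions \cite{BF,CL,HZ}, but typically several, and they disagree about who concedes \cite{HWW,Murto,DGM}. The penalized BSDE becomes a system whose driver has discontinuities of size $\lambda$. This paper asks whether the constrained equilibria converge, and which equilibrium they select.

Our first main result, Theorem \ref{main}, answers both questions for two players with independent Poisson clocks. We assume, as is customary for wars of attrition, that $U^i$ is a supermartingale. We also assume bounded payoff differences and a uniform modulus for expected declines (Assumption \ref{ass}). No Markov property, nondegeneracy or threshold structure is needed. Charge a fee $a_i>0$ to the player who stops. For all fees outside a set that meets each line $a_1+a_2=\mathrm{const}$ in at most countably many points, \emph{all} Nash equilibria of the constrained games converge to a single pure outcome of the standard game.

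The limit is determined by subgame perfection together with one explicit rule. If both players prefer conceding to reaching the deadline, then at the last instant the concession is made by the one with the larger value of
\[
\text{intensity}\times\frac{\text{loss from reaching the deadline instead of conceding}}{\text{gain from winning instead of conceding}}.
\]
For equal intensities this is Zeuthen's principle from bargaining theory \cite{Zeuthen,Harsanyi}. The rule can decide who stops at time $0$. Thus the ratio of the intensities, which disappears from the zero-sum limit, can change the limiting payoffs by an amount of order one.

Our second main result, Theorem \ref{rate}, gives the rate $\lambda^{-1/2}$ when the modulus is linear and $L^i_T\le\xi^i$. We also give two counterexamples. With merely continuous bounded payoffs, the winner can alternate forever as $\lambda\to\infty$. Without the supermartingale condition, the characterization of the limit can fail. Both failures occur for an open set of fees.

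The main tool is a comparison principle between arbitrary approximate equilibria of two games with ordered fees (Proposition \ref{comp}). Its constants do not involve $\lambda$. The argument one would like to use is circular: a player concedes earlier if her opponent concedes later, and conversely. We break the circle with an inequality linking the value of player 1 in one game to the value of player 2 in the \emph{other}. This inequality uses only lower bounds on the two values, so the option to wait carries it backwards over a time interval of fixed length.

We now describe the closest earlier work. Poisson-constrained stopping is due to Dupuis and Wang \cite{DW}, and Lange and Ralph \cite{LR} characterize its high-intensity limit for one player. Zero-sum games with independent clocks are treated in \cite{LS2,HLW}. Nonzero-sum games with Poisson constraints have been solved in particular one-dimensional models \cite{Gapeev,PRY}. Calcagno et al.\ \cite{CKLS} showed that Poisson revision times before a deadline select an equilibrium of a deterministic $2\times2$ game with opposing interests. Lemma \ref{layer} is a stochastic stopping version of their mechanism. The main task here is to propagate that selection through the whole game, uniformly in $\lambda$.

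For unconstrained games, selection by backward induction is classical in deterministic models \cite{GN,BS}. For one-dimensional state processes there are uniqueness results among threshold strategies \cite{DFM} and for states that move the players' costs in opposite directions \cite{Gie}. For stationary diffusion models on an infinite horizon, the absence of randomization was argued in \cite{GKK}, but singular randomized equilibria were found in \cite{DGM}. Under our assumptions there is no randomization on the equilibrium path for almost every fee. Our existence proofs follow the lattice approach to monotone stopping games (see \cite{HL}). The passage from strict comparison to countably many exceptions is the device familiar from level-set flows \cite{ES}.

Section 2 states the model and the results. Section 3 proves Theorem \ref{main}, section 4 treats the rate of convergence, and section 5 contains the counterexamples.

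\section{Constrained nonzero-sum Dynkin games}
Fix $T>0$ and $r>0$. Let $(\Omega,\cF,\mathbb{F}=(\cF_t)_{t\le T},\PP)$ satisfy the usual conditions, with $\cF_0$ trivial and $\cF_T=\cF_{T-}$. A Brownian filtration is an example. Let $\cT$ be the set of $\mathbb{F}$-stopping times with values in $[0,T]$. Clocks and private randomization live on an independent space $(\Omega',\PP')$. Expectations are taken on the product space, and $\E_\theta$ denotes conditioning on $\cF_\theta$. The opponent of player $i\in\{1,2\}$ is called $j$.

The payoffs $L^i,U^i,\xi^i$ are discounted to time $0$ and include any running payoff.

\begin{assumption}\label{ass}
The processes $L^i,U^i$ are continuous and adapted, $\E\sup_t|U^i_t|^2<\infty$, and $\xi^i$ is $\cF_T$-measurable. Moreover:

(i) $U^i$ is a supermartingale, and for a constant $B_0$,
\[0\le U^i-L^i\le B_0,\qquad 0\le U^i_T-\xi^i\le B_0.\]

(ii) There is a concave nondecreasing $\mu:[0,\infty)\to[0,\infty)$ with $\mu(0+)=0$ such that, for $X=L^i,U^i$ and $\theta\le\rho$ in $\cT$,
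\begin{equation}\label{mod}
X_\theta-\E_\theta X_\rho\le\mu(\E_\theta[\rho-\theta]).
\end{equation}
\end{assumption}

By Jensen's inequality, (\ref{mod}) remains true if $\rho$ also depends on $\omega'\in\Omega'$. For fees $a=(a_1,a_2)\in(0,\infty)^2$, put
\[L^{i,a}_t=L^i_t-a_ie^{-rt}.\]
This process also satisfies (\ref{mod}), and $L^{i,a}<U^i$. The payoff of player $i$ is
\begin{equation}\label{payoff}
R^i(\tau^i,\tau^j)=L^{i,a}_{\tau^i}\one_{\{\tau^i\le\tau^j,\ \tau^i<T\}}+U^i_{\tau^j}\one_{\{\tau^j<\tau^i\}}+\xi^i\one_{\{\tau^1=\tau^2=T\}}.
\end{equation}

\emph{The constrained game.} Fix $p_1,p_2>0$ with $p_1+p_2=1$. Player $i$ observes $\mathbb{F}$, her own Poisson process of intensity $\lambda_i=\lambda p_i$, and a private sequence of uniform random variables. All these are independent. A strategy $\tau^i$ is a stopping time for her information, whose value is either one of her arrival times before $T$ or $T$ itself. In a Nash equilibrium each $\tau^i$ maximizes $\E R^i$ against $\tau^j$. The \emph{outcome} is $(\rho,J)$, where $\rho=\tau^1\wedge\tau^2$ and $J$ is the player who stops, with $J=0$ if nobody does.

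\emph{The standard game.} If the players may stop at any time, including $T$, they face a one-shot game at $T$. It has two pure equilibria when $\xi^i<L^{i,a}_T$ for both $i$. Define
\begin{equation}\label{zeuthen}
z^i=p_i\,\frac{L^{i,a}_T-\xi^i}{U^i_T-L^{i,a}_T},\qquad
I(a)=\begin{cases}1&\text{if }z^1>0,\ z^1\ge z^2,\\ 2&\text{if }z^2>0,\ z^2>z^1,\\ 0&\text{if }z^1\le0,\ z^2\le 0.\end{cases}
\end{equation}
Let $\zeta^i(a)$ equal $L^{i,a}_T$, $U^i_T$ or $\xi^i$ according as $I(a)=i$, $j$ or $0$. Then $\zeta(a)$ is a pure equilibrium payoff of the one-shot game, and $L^{i,a}_T\le\zeta^i(a)\le U^i_T$. We denote by $\Gamma(a)$ the game without Poisson constraints whose payoff is (\ref{payoff}) with $\zeta(a)$ in place of $\xi$. In its outcome we set $J=I(a)$ on $\{\rho=T\}$.

We define strategies in $\Gamma(a)$ by time-consistent survival probabilities, following Riedel and Steg \cite{RS}. A strategy is a family $(S^\theta)_{\theta\in\cT}$ of adapted, right-continuous, nonincreasing $[0,1]$-valued processes with $S^\theta_t=1$ for $t<\theta$, $S^\theta_T=0$, and
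\begin{equation}\label{consistent}
S^\theta_t=S^\theta_{\theta'-}S^{\theta'}_t\quad\text{for }t\ge\theta',\ \text{a.s. on }\{\theta\le\theta'\}.
\end{equation}
Here $S^\theta_{0-}=1$. In the subgame starting at $\theta$, the player stops at $\tau_\theta=\inf\{t:S^\theta_t\le\upsilon\}$, where $\upsilon$ is her private uniform variable. The strategy is \emph{pure} if $S^\theta$ takes only the values $0$ and $1$. A pair of strategies is a \emph{subgame-perfect equilibrium} if
\[\E_\theta R^i(\tau^i_\theta,\tau^j_\theta)\ge\E_\theta R^i(\tau,\tau^j_\theta)\quad\text{for }i=1,2\text{ and all }\theta\le\tau\text{ in }\cT.\]
Its payoffs and outcome are those for $\theta=0$.

\subsection{Main results}
We call a set $\{a\in(0,\infty)^2:a_1+a_2=\mathrm{const}\}$ a \emph{fee line}.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold and fix $(p_1,p_2)$. There is a Borel set $\mathcal{N}\subset(0,\infty)^2$, which meets every fee line in an at most countable set and so has Lebesgue measure zero, such that the following holds for $a\notin\mathcal{N}$.

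(i) The game $\Gamma(a)$ has a pure subgame-perfect equilibrium. All its subgame-perfect equilibria, randomized or not, have the same payoffs $v(a)$ and almost surely the same outcome $(\rho^*,J^*)$.

(ii) The constrained game has a Nash equilibrium for each $\lambda$. For any choice of such equilibria, the payoffs $v^\lambda$ and outcomes $(\rho^\lambda,J^\lambda)$ satisfy, as $\lambda\to\infty$,
\[v^\lambda\to v(a),\qquad\E|\rho^\lambda-\rho^*|\to0,\qquad\PP(J^\lambda\ne J^*)\to0.\]
\end{theorem}

For $a\notin\mathcal{N}$, let $\mathrm{err}_\lambda(a)$ be the supremum of $\max_i|v^{i,\lambda}-v^i(a)|$ over all Nash equilibria of the constrained game. Its integrals are understood as upper integrals.

\begin{theorem}\label{rate}
Let Assumption \ref{ass} hold with $\mu(h)=Kh$, and let $L^i_T\le\xi^i$ for $i=1,2$. Then $\mathrm{err}_\lambda(a)=O(\lambda^{-1/2})$ for almost every $a$ on each fee line. For a compact segment $\Sigma$ of a fee line,
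\begin{equation}\label{avg}
\int_\Sigma\mathrm{err}_\lambda(a)\,da\le C\lambda^{-1/2},
\end{equation}
where $C$ depends only on $K,B_0,r,T,p_1$ and $\Sigma$. With a constant depending only on these quantities, $\lambda^{-1/2}$ in (\ref{avg}) cannot in general be replaced by $o(\lambda^{-1/2})$.
\end{theorem}

\subsection{Examples}
Condition (\ref{mod}) holds with $\mu(h)=Kh$ whenever $X_t+Kt$ is a submartingale. It holds with some $\mu$ for bounded uniformly continuous functions of time and of an It\^o process with bounded coefficients.

(i) \emph{Exit from a duopoly.} Let $\mathbb{F}$ be Brownian. Let $\pi^i\le m^i$ be bounded progressively measurable processes, the discounted profit flows of firm $i$ as a duopolist and as a monopolist. Put
\[L^i_t=\int_0^t\pi^i_s\,ds,\qquad U^i_t=L^i_t+\esssup_{\tau\ge t}\E_t\int_t^\tau m^i_s\,ds,\qquad\xi^i=L^i_T-k^i,\]
where $k^i\ge0$ is a bounded penalty incurred if neither firm has left. Theorem \ref{main} applies to all such flows, with a fee for the first firm to leave. Theorem \ref{rate} applies if $k^1=k^2=0$.

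(ii) \emph{The clocks decide the winner.} Take $T=1$, $L^i_t=-t$, $U^i=0$, $\xi^i=-2$ and $a_i<\min(1,1/r)$. Without the rule (\ref{zeuthen}), it is subgame perfect for either player to stop at every time while the other never does. Both equilibria also persist, for every $\lambda$, if the players share one Poisson clock as in \cite{LS}. With independent clocks and $a\notin\mathcal{N}$, the player with the larger value of $p_i(1-a_ie^{-r})/(1+a_ie^{-r})$ concedes at time $0$ in the limit. A faster clock is a handicap.

(iii) \emph{Exceptional fees.} In (ii), take instead $\xi^i=-1$ and $a_1=a_2$. Then $\Gamma(a)$ is symmetric and somebody stops in every equilibrium. Exchanging the players in a pure equilibrium changes the outcome, so $\mathcal{N}$ cannot be taken empty.

\section{Proof of Theorem \ref{main}}
Assumption \ref{ass} is in force throughout this section. We first describe the constrained equilibria and their behavior near $T$. We then place them in one class together with the equilibria of $\Gamma(a)$, and prove a comparison principle for that class. We use twice Tarski's theorem \cite{Tarski}: an order-preserving self-map of a complete lattice has a fixed point.

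\subsection{A system of penalized BSDEs}
For a constrained strategy $\tau^i$, the process $S_t=\PP'(\tau^i>t)$ is $\mathbb{F}$-adapted and nonincreasing, with $S_0=1$. Stopping in $(s,t]$, where $t<T$, requires an arrival in $(s,t]$. Hence $S_t\ge S_se^{-\lambda_i(t-s)}$, and so
\[S_t=\exp\Big(-\lambda_i\int_0^t\alpha^i_s\,ds\Big),\qquad t<T,\]
for a progressively measurable $[0,1]$-valued process $\alpha^i$. Conversely, any such process is realized by stopping at an arrival time $t$ with probability $\alpha^i_t$.

Since $\tau^1,\tau^2$ are independent given $\omega$, the joint law of $\omega$ and the outcome depends only on $(\alpha^1,\alpha^2)$. We may therefore use these realizations from now on. The game \emph{restarted at} $\theta$ is obtained by ignoring the arrivals up to $\theta$.

\begin{lemma}\label{bsde}
The pair $(\alpha^1,\alpha^2)$ is a Nash equilibrium if and only if the solutions of
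\begin{equation}\label{system}
V^i_t=\E_t\Big[\xi^i+\int_t^T\big(\lambda_i(L^{i,a}_s-V^i_s)^++\lambda_j\alpha^j_s(U^i_s-V^i_s)\big)ds\Big],\quad i=1,2,
\end{equation}
satisfy
\begin{equation}\label{bang}
\one_{\{V^i<L^{i,a}\}}\le\alpha^i\le\one_{\{V^i\le L^{i,a}\}}\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}
An equilibrium exists. Each $V^i$ is a supermartingale, and $0\le U^i-V^i\le B_0+\mu(T)$.
\end{lemma}

\begin{proof}
For given $\alpha^j$, the driver in (\ref{system}) is Lipschitz in $V^i$, so Picard iteration gives a unique square-integrable c\`adl\`ag solution. Let player $i$ use $\beta$, and put $D_s=\exp(-\int_\theta^s(\lambda_i\beta+\lambda_j\alpha^j))$. The product rule for $DV^i$ shows that her conditional payoff in the game restarted at $\theta$ is
\begin{equation}\label{verif}
V^i_\theta-\E_\theta\int_\theta^TD_s\lambda_i\big[(L^{i,a}_s-V^i_s)^+-\beta_s(L^{i,a}_s-V^i_s)\big]ds.
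\end{equation}
The bracket is nonnegative and $D>0$. This gives (\ref{bang}), and shows that $V^i_\theta$ is the payoff of a best reply.

Since $R^i\le U^i_\rho$ and $U^i$ is a supermartingale, $V^i\le U^i$. The driver is then nonnegative, so $V^i$ is a supermartingale and $V^i_t\ge\E_t\xi^i\ge U^i_t-B_0-\mu(T)$.

As $V^i\le U^i$, linearizing (\ref{system}) shows that $V^i$ increases with $\alpha^j$. Thus $\alpha^j\mapsto\one_{\{V^i\le L^{i,a}\}}$ reverses order on the complete lattice of progressively measurable $[0,1]$-valued processes modulo null sets. Tarski's theorem, applied to the composition of the two maps, yields an equilibrium.
\end{proof}

\subsection{The last arrivals before the deadline}
Call $a$ \emph{regular} if the events $\{z^1=0\}$, $\{z^2=0\}$ and $\{z^1=z^2>0\}$ are null. We have
\begin{equation}\label{zmono}
z^i=p_i\Big(\frac{U^i_T-\xi^i}{U^i_T-L^i_T+a_ie^{-rT}}-1\Big).
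\end{equation}
So for each $\omega$, either $z^i\equiv-p_i$ or $z^i$ is strictly decreasing in $a_i$. As $a$ runs along a fee line, each of the three events therefore runs through a disjoint family. Hence at most countably many points of a fee line are not regular.

\begin{lemma}\label{layer}
Let $a$ be regular. Take Nash equilibria along a sequence $\lambda\to\infty$, with value processes $V^\lambda$. There are deterministic times $T_\lambda\to T$ such that $\E|V^{i,\lambda}_{T_\lambda}-\zeta^i(a)|\to0$, and such that the game restarted at $T_\lambda$ has $J=I(a)$ with probability tending to one.
\end{lemma}

\begin{proof}
Put $t(s)=T-s/\lambda$ and
\[u^i(s)=V^{i,\lambda}_{t(s)}-L^{i,a}_{t(s)},\qquad\alpha^i(s)=\alpha^i_{t(s)},\qquad d^i=U^i_T-L^{i,a}_T>0.\]
These are bounded uniformly in $\lambda$. Let
\[g_i(y,\beta)=p_iy^++p_j\big(\beta d^i+(1-\beta)y\big).\]

\emph{Step 1. Comparison with an ODE.} Apply the product rule to $e^{-\lambda t}V^{i,\lambda}_t$ and use the continuity of $L^i,U^i$. For fixed $s_0\le s$ this gives
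\begin{equation}\label{scaled}
u^i(s)=\E_{t(s)}\Big[e^{s_0-s}u^i(s_0)+\int_{s_0}^se^{\sigma-s}g_i(u^i(\sigma),\alpha^j(\sigma))\,d\sigma\Big]+o(1)\quad\text{in }L^1.
\end{equation}
Fix $A\in\cF_T$. Write $X\lesssim Y$, or $Y\gtrsim X$, if $\E[\one_A(X-Y)^+]\to0$. For $\beta\in\{0,1\}$, let $y$ solve
\begin{equation}\label{ode}
y'=g_i(y,\beta)-y
\end{equation}
from a bounded $\cF_T$-measurable value $y(s_0)\le d^i$ that does not depend on $\lambda$. We claim:

\smallskip
\emph{If $u^i(s_0)\lesssim y(s_0)$ and $\alpha^j(\sigma)\lesssim\beta$ for a.e.\ $\sigma\in[s_0,s]$, then $u^i(s)\lesssim y(s)$. The same holds with $\gtrsim$ throughout.}
\smallskip

Indeed, $y\le d^i$, and $g_i$ is nondecreasing and $1$-Lipschitz in its first argument. Hence
\[g_i(u^i,\alpha^j)-g_i(y,\beta)\le(u^i-y)^++C(\alpha^j-\beta)^+.\]
Since $\cF_T=\cF_{T-}$, we have $\E_{t(s)}y(s)\to y(s)$ and $\E_{t(s)}\one_A\to\one_A$ in $L^1$. Subtract the integral form of (\ref{ode}) from (\ref{scaled}). By Fatou's lemma, the bounded function $f(s)=\limsup_\lambda\E[\one_A(u^i(s)-y(s))^+]$ satisfies $f(s)\le\int_{s_0}^sf$, so it vanishes. The proof for $\gtrsim$ is the same.

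We also note a consequence of (\ref{bang}), valid for a.e.\ $s$. If $u^i(s)\lesssim y(s)$ and $y(s)<0$ on $A$, then $\alpha^i(s)\gtrsim1$. If $u^i(s)\gtrsim y(s)$ and $y(s)>0$ on $A$, then $\alpha^i(s)\lesssim0$.

\emph{Step 2. The event $\{I(a)=1\}$.} Let $y^i$ solve (\ref{ode}) with $\beta=1$ and $y^i(0)=\xi^i-L^{i,a}_T$. While it is negative, $y^i(s)=p_jd^i-(p_jd^i-y^i(0))e^{-s}$. Thus $y^i$ is negative before, and positive after, the time
\[s_i=\log\Big(1+\frac{(z^i)^+}{p_1p_2}\Big).\]
By regularity, $\{I(a)=1\}$ is a.s.\ the union of the events $A=\{s_2<q<s_1\}$ with $q$ rational. Fix such an $A$ and apply Step 1 repeatedly.

On $[0,q]$ we have $u^1\lesssim y^1<0$, because $\alpha^2\le1$. So $\alpha^1\gtrsim1$ there, and $u^2(q)\gtrsim y^2(q)>0$. Since $\alpha^1\ge0$, it follows that $u^2(s)\gtrsim y^2(q)$ for all $s\ge q$. So $\alpha^2\lesssim0$ on $[q,\infty)$. In turn,
\[-Ce^{-p_1(s-q)}\lesssim u^1(s)\lesssim y^1(q)e^{-p_1(s-q)}<0,\qquad s\ge q.\]
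Hence $\alpha^1\gtrsim1$ on $[q,\infty)$ as well, and $d^2-Ce^{-p_1(s-q)}\lesssim u^2(s)\lesssim d^2$.

Let $J(s)$ be the player who stops in the game restarted at $t(s)$, and put
\[\mathcal{E}_\lambda(s)=\sum_i|V^{i,\lambda}_{t(s)}-\zeta^i(a)|+\one_{\{J(s)\ne I(a)\}}.\]
We have shown that $\limsup_\lambda\E[\one_A\mathcal{E}_\lambda(s)]\le Ce^{-p_1(s-q)}$.

\emph{Step 3. Conclusion.} The event $\{I(a)=2\}$ is treated symmetrically. On $A=\{I(a)=0\}$, both $u^i(0)$ are a.s.\ positive. Step 1 with $\beta=0$ gives $u^i\gtrsim u^i(0)$, then $\alpha^1,\alpha^2\lesssim0$, and then $u^i\lesssim u^i(0)$. So $\E[\one_A\mathcal{E}_\lambda(s)]\to0$.

The variables $\mathcal{E}_\lambda(s)$ have a common integrable bound. Therefore $\lim_{s\to\infty}\limsup_\lambda\E\,\mathcal{E}_\lambda(s)=0$. Take $T_\lambda=T-s_\lambda/\lambda$, with $s_\lambda\to\infty$ sufficiently slowly.
\end{proof}

\subsection{Approximate solutions}
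A \emph{play from} $\theta\in\cT$ is a pair $(\rho_\theta,J_\theta)$ of random variables on $\Omega\times\Omega'$ with the following properties. For each $\omega'$, $\rho_\theta(\cdot,\omega')$ belongs to $\cT$ and is at least $\theta$. Moreover $J_\theta\in\{1,2\}$ on $\{\rho_\theta<T\}$, and $J_\theta=I(a)$ on $\{\rho_\theta=T\}$. The payoff $\Pi^i_\theta$ of the play is $L^{i,a}_{\rho_\theta}$, $U^i_{\rho_\theta}$ or $\xi^i$ according as $J_\theta=i$, $j$ or $0$.

\begin{definition}
Let $\eps\ge0$, let $N$ be a nonnegative c\`adl\`ag martingale, and put $e=\eps+N$. An \emph{$(\eps,N)$-solution at $a$} consists of optional processes $V^1,V^2$, with $U^i-V^i$ bounded and $V_T=\zeta(a)$, and of a play from each $\theta\in\cT$, such that for $i=1,2$:

{\rm(S1)} $V^i_\theta\ge L^{i,a}_\theta-e_\theta$, and $V^i_\theta\ge\E_\theta V^i_{\theta'}-e_\theta$ for $\theta'\ge\theta$ in $\cT$;

{\rm(S2)} $|V^i_\theta-\E_\theta\Pi^i_\theta|\le e_\theta$;

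{\rm(S3)} $V^i_{\rho_\theta}\le L^{i,a}_{\rho_\theta}$ on $\{J_\theta=i\}$;

{\rm(S4)} $\rho_0\le\rho_\theta$.
\end{definition}

By Fubini's theorem, inequalities that hold at every time in $\cT$ may be used at the randomized times $\rho_\theta$.

\begin{lemma}\label{poissonsol}
Let $V^\lambda$ be the value process of a constrained Nash equilibrium. Let $T'<T$; if $\zeta(a)=\xi$, allow also $T'=T$. Put $V_t=V^\lambda_t$ for $t<T'$ and $V_t=\E_t\zeta(a)$ for $t\ge T'$. Let the play from $\theta$ be the outcome of the game restarted at $\theta$ if that game ends before $T'$, and $(T,I(a))$ otherwise. This is an $(\eps,N)$-solution with
\[\eps=\mu\Big(\frac1{\min_i\lambda_i}+T-T'\Big),\qquad N_t=\E_t\sum_i|V^{i,\lambda}_{T'}-\zeta^i(a)|.\]
\end{lemma}

\begin{proof}
On $\{\theta\ge T'\}$, (S1) and (S2) follow from $\zeta^i\ge L^{i,a}_T$ and (\ref{mod}). On $\{\theta<T'\}$, let $\gamma$ be the first arrival of player $i$ after $\theta$. The driver in (\ref{system}) is at least $\lambda_i(L^{i,a}-V^{i,\lambda})$. Therefore
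\[V^i_\theta\ge\E_\theta\big[L^{i,a}_\gamma\one_{\{\gamma<T'\}}+V^{i,\lambda}_{T'}\one_{\{\gamma\ge T'\}}\big]\ge\E_\theta L^{i,a}_{\gamma'}-N_\theta,\]
where $\gamma'=\gamma$ if $\gamma<T'$ and $\gamma'=T$ otherwise. Since $\E_\theta[\gamma'-\theta]\le1/\lambda_i+T-T'$, the first part of (S1) follows from (\ref{mod}).

The second part follows from the supermartingale property of $V^{i,\lambda}$ on $[\theta,\theta'\wedge T']$. Property (S2) follows from the computation (\ref{verif}) on $[\theta,T']$. In both cases, replacing $V^\lambda_{T'}$ by $\zeta(a)$ costs at most $N_\theta$. Property (S3) follows from (\ref{bang}), because the arrival times are independent of $\omega$ and have densities. Property (S4) is clear.
\end{proof}

\subsection{Equilibria of the standard game}
In this subsection we write $L^i$ for $L^{i,a}$, so that $L^i<U^i$.

\begin{lemma}\label{spesol}
The subgame payoffs and outcomes of any subgame-perfect equilibrium of $\Gamma(a)$ form a $(0,0)$-solution at $a$.
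\end{lemma}

\begin{proof}
Put $V^i_\theta=\E_\theta R^i(\tau^i_\theta,\tau^j_\theta)$. Then $L^i_\theta\le V^i_\theta\le U^i_\theta$, and $V^i_\theta=V^i_{\theta'}$ on $\{\theta=\theta'\}$. Player $i$ may wait until $\theta'\ge\theta$ and then use $\tau^i_{\theta'}$. By (\ref{consistent}), this gives
\begin{equation}\label{wait}
V^i_\theta\ge\E_\theta\big[U^i_{\tau^j_\theta}\one_{\{\tau^j_\theta<\theta'\}}+V^i_{\theta'}\one_{\{\tau^j_\theta\ge\theta'\}}\big]\ge\E_\theta V^i_{\theta'}.
\end{equation}
The last step holds because $U^i$ is a supermartingale dominating $V^i$. A supermartingale family indexed by stopping times, with $V_\theta=V_{\theta'}$ on $\{\theta=\theta'\}$, is given by an optional process \cite{DL}. This proves (S1).

Take $\theta'=\tau^i_\theta$ in the first inequality of (\ref{wait}), for each value of player $i$'s uniform variable, and integrate over that variable. Comparing with the definition of $V^i_\theta$ and using $V^i\ge L^i$, we get
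\begin{equation}\label{touch}
V^i_{\tau^i_\theta}=L^i_{\tau^i_\theta}\quad\text{on }\{\tau^i_\theta\le\tau^j_\theta,\ \tau^i_\theta<T\}.
\end{equation}
Next, for $\gamma\in\cT$, use (\ref{wait}) between $\gamma$ and $(\gamma+1/n)\wedge T$, and let $n\to\infty$. This yields
\[V^i_\gamma\ge L^i_\gamma+\PP'(\tau^j_\gamma=\gamma)(U^i_\gamma-L^i_\gamma)\quad\text{on }\{\gamma<T\}.\]
By (\ref{consistent}), $\PP'(\tau^j_\theta=\gamma)=0$ on $\{\theta\le\gamma<T,\ V^i_\gamma=L^i_\gamma\}$. With (\ref{touch}) and the independence of the two randomizations, this shows that $\tau^1_\theta=\tau^2_\theta<T$ has probability zero. So the outcome is a play, (S2) holds, and (\ref{touch}) gives (S3). Finally $S^0\le S^\theta$ gives (S4).
\end{proof}

\begin{lemma}\label{exist}
For every $a$, the game $\Gamma(a)$ has a pure subgame-perfect equilibrium.
\end{lemma}

\begin{proof}
Pure strategies are the families $\sigma=(\sigma_\theta)$ in $\cT$ with $\sigma_\theta\ge\theta$ and $\sigma_{\theta'}=\sigma_\theta$ on $\{\theta\le\theta'\le\sigma_\theta\}$. This class is stable under arbitrary essential infima and has the largest element $\sigma\equiv T$. It is therefore a complete lattice.

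Let $\bar U^i$ equal $U^i$ on $[0,T)$ and $\zeta^i$ at $T$. It is a supermartingale dominating $L^i$. For a pure strategy $\sigma$ of player $j$, put
\[Y^\theta_t=L^i_t\one_{\{t<\sigma_\theta\}}+\bar U^i_{\sigma_\theta}\one_{\{t\ge\sigma_\theta\}},\qquad W^i_\theta=\esssup_{\tau\ge\theta}\E_\theta Y^\theta_\tau.\]
Then $L^i\le W^i\le\bar U^i$, and $W^i_\theta=\bar U^i_\theta$ on $\{\sigma_\theta=\theta\}$. By optional sampling, delaying $\sigma_\theta$ can only decrease $\E_\theta Y^\theta_\tau$. Hence $W^i$ is nonincreasing in $\sigma$. Since $\sigma_\theta\le\sigma_{\theta'}$ for $\theta\le\theta'$, the same observation gives $W^i_\theta\ge\E_\theta W^i_{\theta'}$.

Let $\mathcal{C}^i_\theta$ be the set of $\tau\ge\theta$ in $\cT$ with $W^i_\tau=L^i_\tau$ on $\{\tau<T\}$. It is stable under minima, and $\Phi_i(\sigma)_\theta=\essinf\mathcal{C}^i_\theta$ defines a pure strategy. The map $\Phi_i$ reverses order. Tarski's theorem gives strategies with $\tau^1=\Phi_1(\tau^2)$ and $\tau^2=\Phi_2(\tau^1)$.

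We show that there are no ties before $T$. Otherwise, after replacing $\theta$ by $\tau^1_\theta\wedge\tau^2_\theta$, the event $A=\{\tau^1_\theta=\tau^2_\theta=\theta<T\}$ has positive probability. Choose $\gamma^i_n\in\mathcal{C}^i_\theta$ decreasing to $\tau^i_\theta$. On $A$ we have $W^i_\theta=U^i_\theta>L^i_\theta$, and so $\gamma^i_n>\theta$. For $\gamma=\gamma^1_n$ we have $\tau^1_\gamma=\gamma$, and hence $W^2_\gamma=\bar U^2_\gamma$. Thus
\[\E\big[\one_AW^2_{\gamma^2_m\wedge\gamma^1_n}\big]\ge\E\big[\one_A\bar U^2_{\gamma^1_n}\big].\]
Letting $m\to\infty$ and then $n\to\infty$ gives $\E[\one_AL^2_\theta]\ge\E[\one_AU^2_\theta]$, a contradiction.

The reward $Y^\theta$ is c\`adl\`ag, has an integrable supremum, and has no downward jumps. For such a reward, the first time at which it meets its Snell envelope is optimal \cite{EK}. The envelope agrees with $W^i$ at stopping times in $[\theta,\tau^j_\theta]$, so this first time is $\tau^i_\theta\wedge\tau^j_\theta$. As there are no ties, $\E_\theta R^i(\tau^i_\theta,\tau^j_\theta)=W^i_\theta$. Every deviation $\tau$ satisfies $R^i(\tau,\tau^j_\theta)\le Y^\theta_\tau$, so none is profitable.
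\end{proof}

\subsection{A comparison principle}
Write $a\prec b$ if $a_1<b_1$ and $a_2>b_2$. Stopping is then cheaper for player 1 at $a$, and for player 2 at $b$. Put
\[\delta=\min(1,r)\,e^{-rT}\min(b_1-a_1,\,a_2-b_2),\qquad B=B_0+\max(b_1,a_2).\]
By the properties of $\mu$, we can choose $M\ge2B$ such that $\mu(x)\le\delta/8+Mx$ for all $x\ge0$.

\begin{proposition}\label{comp}
Let $a\prec b$ and $\eps\le\delta^2/(28M)$. Let $(V,\rho,J)$ and $(\hat V,\hat\rho,\hat J)$ be $(\eps,N)$-solutions at $a$ and $b$, respectively. Define
\[G^1=(\hat V^1-L^{1,b})-(V^1-L^{1,a}),\qquad G^2=(V^2-L^{2,a})-(\hat V^2-L^{2,b}).\]
There is a constant $C$, depending only on $\delta,M,\mu,T$, such that for all $\theta\in\cT$,
\begin{align}
G^1_\theta&\ge\delta\,\E_\theta\big[\rho_\theta-\theta+\tfrac12\one_{\{J_\theta\ne1\}}\big]-3\eps-CN_\theta,\label{c1}\\
G^2_\theta&\ge\delta\,\E_\theta\big[\hat\rho_\theta-\theta+\tfrac12\one_{\{\hat J_\theta\ne2\}}\big]-3\eps-CN_\theta.\label{c2}
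\end{align}
\end{proposition}

\begin{proof}
Put $\kappa=M/\delta\ge2$. Choose $h>0$ with $2\kappa\mu(h)\le\delta/8$, and let $t_k=(T-kh)^+$. The function $\varphi_t=L^{1,a}_t-L^{1,b}_t=(b_1-a_1)e^{-rt}$ satisfies $\varphi\ge\delta$ and $\varphi'\le-\delta$. We follow each player in the game where her fee is higher:
\[u^1=\hat V^1-L^{1,b},\quad\Delta^1=U^1-\hat V^1,\qquad u^2=V^2-L^{2,a},\quad\Delta^2=U^2-V^2.\]
We prove by induction on $k$ that, for suitable constants $c_k$,
\begin{equation}\label{inv}
\Delta^j_\theta\le\frac\delta8+\kappa(u^i_\theta+5\eps)+c_kN_\theta\qquad\text{for }i=1,2\text{ and all }\theta\ge t_k\text{ in }\cT.
\end{equation}
The estimates (\ref{c1})--(\ref{c2}) are obtained along the way.

\emph{Step 1. The terminal time.} By (\ref{zmono}),
\begin{equation}\label{Imono}
I(b)=1\ \Rightarrow\ I(a)=1,\qquad I(a)=2\ \Rightarrow\ I(b)=2.
\end{equation}
This pair of statements is unchanged if we exchange both the players and the games. So it suffices to treat one of the two symmetric cases in each step.

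If $I(a)=1$, then $\Delta^2_T=0\le u^1_T$. If $I(a)=2$, then $\zeta^1(b)=U^1_T$. If $I(a)=0$, then $\zeta^1(b)\ge\xi^1\ge L^{1,a}_T$. In the last two cases $u^1_T\ge\varphi_T\ge\delta$, while $\Delta^2_T\le B\le\kappa\delta$. So (\ref{inv}) holds for $k=0$ with $c_0=0$.

\emph{Step 2. A weaker bound holds one step earlier.} Assume (\ref{inv}) for $k$. Let $\theta\ge t_{k+1}$ and $\theta'=\theta\vee t_k$. By (S1) and (\ref{mod}),
\[\Delta^1_\theta\le\E_\theta\Delta^1_{\theta'}+\mu(h)+e_\theta,\qquad\E_\theta u^2_{\theta'}\le u^2_\theta+\mu(h)+e_\theta.\]
Combine these with (\ref{inv}) at $\theta'$, and put $c'=c_k+2\kappa$. Since $7\kappa\eps\le\delta/4$,
\begin{equation}\label{weak}
\Delta^1_\theta\le\frac\delta8+7\kappa\eps+2\kappa\mu(h)+\kappa u^2_\theta+c'N_\theta\le\frac\delta2+\kappa u^2_\theta+c'N_\theta.
\end{equation}

\emph{Step 3. The weaker bound implies comparison.} Let $\theta\ge t_{k+1}$, and let $(\rho,J)$ be the play from $\theta$ at $a$. Consider
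\[X=\hat V^1_\rho-\Pi^1_\theta+\varphi_\rho.\]
There are three cases.
\begin{itemize}
\item On $\{J=1\}$, $X=u^1_\rho\ge-e_\rho$ by (S1).
\item On $\{J=2\}$, $u^2_\rho\le0$ by (S3). So (\ref{weak}) at $\rho$ gives $X=\varphi_\rho-\Delta^1_\rho\ge\delta/2-c'N_\rho$.
\item On $\{J=0\}$, $X=\zeta^1(b)-\xi^1+\varphi_T\ge\delta$ by (\ref{Imono}).
\end{itemize}
In all cases $X\ge\frac\delta2\one_{\{J\ne1\}}-\eps-c'N_\rho$. Now use (S1) for $\hat V^1$, (S2) for $V^1$, and $\E_\theta N_\rho=N_\theta$:
\begin{align}
G^1_\theta=\hat V^1_\theta-V^1_\theta+\varphi_\theta&\ge\E_\theta[X+\varphi_\theta-\varphi_\rho]-2e_\theta\label{gap}\\
&\ge\delta\,\E_\theta\big[\rho-\theta+\tfrac12\one_{\{J\ne1\}}\big]-3\eps-(c'+2)N_\theta.\notag
\end{align}

\emph{Step 4. Comparison restores the stronger bound.} We have $U^2_\rho-\Pi^2_\theta\le B\one_{\{J\ne1\}}$. By (S2), (\ref{mod}) and the choice of $M=\kappa\delta$,
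\[\Delta^2_\theta\le\mu(\E_\theta[\rho-\theta])+B\,\E_\theta\one_{\{J\ne1\}}+e_\theta\le\frac\delta8+\kappa\delta\,\E_\theta\big[\rho-\theta+\tfrac12\one_{\{J\ne1\}}\big]+e_\theta.\]
Insert (\ref{gap}), and use $G^1_\theta\le u^1_\theta+e_\theta$, which follows from (S1). We obtain
\[\Delta^2_\theta\le\frac\delta8+\kappa(u^1_\theta+5\eps)+\kappa(c'+4)N_\theta.\]
This is (\ref{inv}) for $k+1$, with $c_{k+1}=\kappa(c'+4)$ and with the same coefficients of $\delta$, $u^1$ and $\eps$. After $\lceil T/h\rceil$ steps, (\ref{gap}) and its symmetric version hold for all $\theta\in\cT$.
\end{proof}

\subsection{Passage to the limit}
For each $c\in(0,\infty)^2$, fix a pure equilibrium $(\tau^1(c),\tau^2(c))$ of $\Gamma(c)$, which we call the reference equilibrium. Let $v(c)$ be its payoffs, and put
\[w^i(c)=v^i(c)-L^{i,c}_0,\qquad\bar\tau^i(c)=\tau^i_0(c).\]
By consistency, player $i$ stops at once in the subgame starting at $\bar\tau^i(c)$. So her value there equals $L^{i,c}$ on $\{\bar\tau^i(c)<T\}$.

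Let $c\prec c'$, and apply Proposition \ref{comp} with $\eps=0$ and $N=0$. At $\theta=0$ it gives $w^1(c)\le w^1(c')$ and $w^2(c)\ge w^2(c')$. At $\theta=\bar\tau^1(c')$ we have $G^1_\theta\le0$ on $\{\theta<T\}$, so (\ref{c1}) forces $\tau^1_\theta(c)=\theta$. Hence $\bar\tau^1(c)\le\bar\tau^1(c')$, and symmetrically $\bar\tau^2(c)\ge\bar\tau^2(c')$. Each of the four terms of
\[F(c)=w^1(c)-w^2(c)+\E\bar\tau^1(c)-\E\bar\tau^2(c)\]
is therefore nondecreasing for $\prec$.

Let $\mathcal{N}$ consist of the discontinuity points of $F$ and the fees that are not regular. This is a Borel set. For small $\eta>0$, write $a^\pm=a\pm(\eta,-\eta)$. The set $\{c:a^-\prec c\prec a^+\}$ is a neighborhood of $a$. So $F$ is continuous at $a$ if and only if $F(a^+)-F(a^-)\to0$ as $\eta\downarrow0$. Since $F$ is monotone along each fee line, $\mathcal{N}$ meets each fee line in an at most countable set.

\begin{lemma}\label{stab}
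Let $a\notin\mathcal{N}$, and let $(\rho^*,J^*)$ be the reference outcome at $a$. Let $(V^n,\rho^n,J^n)$ be $(\eps_n,N^n)$-solutions at $a$ with $\eps_n+N^n_0\to0$. Then
\[V^n_0\to v(a),\qquad\E|\rho^n_0-\rho^*|\to0,\qquad\PP(J^n_0\ne J^*)\to0.\]
\end{lemma}

\begin{proof}
Fix $\eta$. For large $n$, Proposition \ref{comp} compares $V^n$ with the reference equilibria at $a^-$ and $a^+$. At $\theta=0$ it gives
\begin{equation}\label{sandwich}
|V^{i,n}_0-v^i(a)|\le F(a^+)-F(a^-)+3\eps_n+C_\eta N^n_0.
\end{equation}
Letting $n\to\infty$ and then $\eta\to0$ proves the first assertion. Note also that $\E|\bar\tau^i(a^\pm)-\bar\tau^i(a)|\le F(a^+)-F(a^-)$.

\emph{The play does not end too late.} Compare $V^n$ with the equilibrium at $a^+$, at the time $\theta=\bar\tau^1(a^+)$. On $\{\theta<T\}$, (S1) gives $G^1_\theta\le\eps_n+N^n_\theta$. By (\ref{c1}), $\E[\rho^n_\theta-\theta]\to0$. By (S4), $\E(\rho^n_0-\bar\tau^1(a^+))^+\to0$. The same holds with $\bar\tau^2(a^-)$ in place of $\bar\tau^1(a^+)$. Letting $\eta\to0$, we get $\E(\rho^n_0-\rho^*)^+\to0$.

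\emph{Nobody stops too early.} Compare the equilibrium at $a^-$ with $V^n$, at the time $\theta=\rho^n_0(\cdot,\omega')$. By (S3), $\{J^n_0=1\}$ is contained in the $\cF_\theta$-measurable event $\{G^1_\theta\le0\}$. The reference play $(\rho_\theta,J_\theta)$ at $a^-$ satisfies
\[\bar\tau^1(a^-)-\theta\le\tau^1_\theta(a^-)-\theta\le\rho_\theta-\theta+T\one_{\{J_\theta\ne1\}}.\]
Integrate (\ref{c1}) over $\{G^1_\theta\le0\}$ and over $\omega'$. Let $n\to\infty$ and then $\eta\to0$. Together with the symmetric argument, this gives
\begin{equation}\label{early}
\E\big[(\bar\tau^i(a)-\rho^n_0)^+\one_{\{J^n_0=i\}}\big]\to0,\qquad i=1,2.
\end{equation}
Since $\rho^n_0=T$ on $\{J^n_0=0\}$, we conclude that $\rho^n_0\to\rho^*$ in $L^1$.

\emph{The right player stops.} On $\{\rho^*<T,\ J^*=i\}$ we have $\bar\tau^j(a)>\rho^*$. So (\ref{early}) and $\rho^n_0\to\rho^*$ show that $\PP(\rho^*<T,\ J^n_0\ne J^*)\to0$.

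It remains to consider $\{\rho^*=T\}$, where $J^*=I(a)$. On $\{J^n_0=i\}$, (S1) and (S3) show that the process $\E_t\zeta^i(a)-L^{i,a}_t$ is at most $\eps_n+N^n_t$ at $t=\rho^n_0$. This process is continuous at $T$, because $\cF_T=\cF_{T-}$. Hence
\[\PP\big(\rho^*=T,\ J^n_0=i,\ \zeta^i(a)>L^{i,a}_T\big)\to0.\]
For regular $a$, we have $\zeta^i(a)>L^{i,a}_T$ a.s.\ on $\{I(a)\ne i\}$. Finally, $J^n_0=0$ implies $I(a)=0$ by the definition of a play.
\end{proof}

We can now prove Theorem \ref{main}. The existence statements are Lemmas \ref{bsde} and \ref{exist}. By Lemma \ref{spesol}, we may apply Lemma \ref{stab} to the constant sequence given by any subgame-perfect equilibrium of $\Gamma(a)$. This proves (i).

For (ii), take any sequence $\lambda\to\infty$ and any Nash equilibria. Lemma \ref{poissonsol}, with $T'=T_\lambda$ from Lemma \ref{layer}, gives solutions to which Lemma \ref{stab} applies. Their initial values are $v^\lambda$. Their terminal times differ from $\rho^\lambda$ by at most $T-T_\lambda$. Their labels $J_0$ differ from $J^\lambda$ only if the game restarted at $T_\lambda$ has $J\ne I(a)$, and the probability of this tends to zero. This proves (ii).

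\section{Rate of convergence as $\lambda\to\infty$}
We now prove Theorem \ref{rate}.

\subsection{The upper bound}
Since $L^i_T\le\xi^i$, we have $I(a)=0$ and $\zeta(a)=\xi$. By Lemma \ref{poissonsol} with $T'=T$, every constrained equilibrium is an $(\eps,0)$-solution with $\eps=K/\min_i\lambda_i$.

In Proposition \ref{comp} we may take $M=\max(K,2B)$, which stays bounded as $\eta\to0$, uniformly for $a\in\Sigma$. The condition $\eps\le\delta^2/(28M)$ then holds with $\eta=C_1\lambda^{-1/2}$ for a suitable constant $C_1$. For large $\lambda$, (\ref{sandwich}) becomes
\[\mathrm{err}_\lambda(a)\le F(a^+)-F(a^-)+3\eps.\]
A monotone function has a finite derivative almost everywhere, which gives the pointwise statement. Also $|F|\le B+T$ near $\Sigma$, so the integral of $F(a^+)-F(a^-)$ over $\Sigma$ is $O(\eta)$. This proves (\ref{avg}) for large $\lambda$. For the remaining $\lambda$, it follows from the bound in Lemma \ref{bsde}.

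\subsection{Sharpness}
Take a trivial filtration, $r=T=1$, and $\Sigma=\{a_1+a_2=1,\ \frac14\le a_1\le\frac12\}$. For small $h>0$, let $E$ be the union of the points $4kh$ and the intervals $[(4k+2)h,(4k+3)h]$, $k\in\mathbb{Z}$. Put
\[L^1_t=e^{-t}-\tfrac12e^{-2t}-\dist(t,E)-4(t-\tfrac34)^+,\qquad U^1=1,\qquad\xi^1=L^1_1.\]
Let $L^2=-3$ and $\xi^2=U^2_1$, and consider the two choices
\[U^2_t=-t\qquad\text{and}\qquad U^2_t=-t-\dist(t,4h\mathbb{Z}).\]
The constants $K$ and $B_0$ do not depend on $h$. Player 2 never stops, so player 1 faces the same problem for both choices. Relative to $\frac12(1-a_1)^2$, her loss from stopping at $t\le\frac34$ is
\[\tfrac12\big(e^{-t}-e^{-t(a)}\big)^2+\dist(t,E),\qquad t(a)=-\log(1-a_1).\]
Her loss from stopping later, or never, is bounded away from zero.

Suppose that $|t(a)-4kh|\le h/4$ for some $k$. The set of such $a\in\Sigma$ has length bounded below as $h\to0$. In $\Gamma(a)$, player 1 stops at $4kh$.

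In the constrained game, let $\lambda_1=c/h^2$. Stopping at the first arrival after $(4k+2)h$ has expected loss at most $9h^2$ for small $h$. So in equilibrium her loss is at most $36h^2$ with probability at least $\frac34$. Consider the times with loss at most $36h^2$ that lie within $h/2$ of $4h\mathbb{Z}$. They are within $O(h)$ of $t(a)$ and within $36h^2$ of $4h\mathbb{Z}$, so they form a set of measure at most $C_2h^2$, with $C_2$ an absolute constant. On $[0,1)$ the density of $\tau^1$ is at most $\lambda_1$. Taking $c=1/(4C_2)$, we get $\dist(\tau^1,4h\mathbb{Z})>h/2$ with probability at least $\frac12$.

The errors in player 2's payoff for the two choices of $U^2$ therefore differ by at least $h/4$. For one of the two choices, the left side of (\ref{avg}) is at least a constant times $h$, and $h$ is a constant times $\lambda^{-1/2}$. This completes the proof of Theorem \ref{rate}.

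\section{The role of the assumptions}
In both examples below, $\mathbb{F}$ is generated by a one-dimensional Brownian motion.

\subsection{Without a uniform modulus, the winner can alternate}
In the zero-sum case, bounded continuous payoffs with $L\le U$ and $L_T\le\xi\le U_T$ suffice for convergence \cite[section 4]{LS}. Here they do not.

\begin{proposition}
There are bounded continuous payoffs satisfying Assumption \ref{ass}(i) and $L^i_T\le\xi^i$ such that, for every $a\in(0,\frac1{10})^2$, no choice of constrained Nash equilibria has convergent payoffs as $\lambda\to\infty$.
\end{proposition}

\begin{proof}
Take disjoint closed intervals $Q_1<Q_2<\cdots$ in $(0,T)$, with decreasing lengths $\ell_n$ such that $m_n:=\sum_{k>n}\ell_k=o(\ell_n)$. Let $A_1=\Omega$. Let $A_{n+1}$ be the part of $A_n$ on which the Brownian increment over the gap between $Q_n$ and $Q_{n+1}$ is positive. Let $\chi_n$ be continuous, $[0,1]$-valued, supported in $Q_n$, and equal to $1$ on the middle third of $Q_n$. Put
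\[L^1=\sum_{n\text{ odd}}\one_{A_n}\chi_n,\qquad L^2=\sum_{n\text{ even}}\one_{A_n}\chi_n,\qquad U^i=4,\qquad\xi^i=0.\]
Almost surely only finitely many $A_n$ occur, so the paths are continuous. Say that player 1 owns the odd intervals and player 2 the even ones. Since $V^i\ge0$, (\ref{bang}) shows that a player stops only in an interval $Q_k$ that she owns, and only on $A_k$.

Take $\lambda=(\ell_nm_n)^{-1/2}$, so that $\lambda\ell_n\to\infty$ and $\lambda m_n\to0$. The probability of an arrival in $\bigcup_{k>n}Q_k$ is $o(1)$. Let player $i$ own $Q_n$. We argue backwards over $k=n,n-2,\dots$, assuming that player $j$ does not stop in any $Q_l$ with $k<l\le n$.

On $A_k$, player $i$'s value is at least $\frac9{10}-o(1)$ at the start of $Q_k$, since she can stop in its middle third. At the end of $Q_k$ her value is at most $\frac14+o(1)$, since $A_{k+2}$ has conditional probability $\frac14$. Both bounds are uniform in $k$. Stopping pays at most $1$, so for large $n$ she stops in $Q_k$ with conditional probability at least $\frac34$. If $k\ge2$, then on $A_{k-1}$ player $j$'s value during $Q_{k-1}$ is at least $4\cdot\frac12\cdot\frac34>1$. So she does not stop there, and the induction continues.

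For large odd $n$, player 1 stops in $Q_1$ with probability at least $\frac34$, and $v^{2,\lambda}\ge3$. For large even $n$, player 1 does not stop before $Q_{n+1}$, and $v^{2,\lambda}\le\frac12+o(1)$.
\end{proof}

\subsection{Without the supermartingale condition}
In this case subgame perfection and the rule (\ref{zeuthen}) need not determine an outcome, even for almost every fee.

\begin{proposition}
There is a game satisfying Assumption \ref{ass} with $\mu(h)=Kh$, except that $U^2$ is not a supermartingale, such that $\Gamma(a)$ has two subgame-perfect equilibria with different payoffs whenever $a_1,a_2<\min(1,1/r)$.
\end{proposition}

\begin{proof}
Let $T=3$, $w=e^{2r}$ and $\chi(t)=(1-4|t|)^+$. Let $Z$ be uniform on $(0,1)$ and $\cF_{1/2}$-measurable. Put
\begin{align*}
L^1_t&=-1+(w+1)\chi(t)+(Z+1)\chi(t-2),&\xi^1&=0,\\
L^2_t&=-1+2\chi(t-1),&\xi^2&=2.
\end{align*}
Let $U^1=w$. Let $U^2$ be a deterministic Lipschitz function with values in $[0,2]$, equal to $2$ on $[0,\frac54]\cup\{3\}$ and to $0$ on $[\frac74,\frac94]$.

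Waiting always yields at least $0$, so a player can gain from stopping only near her own peaks. These windows are disjoint, and the slopes in them exceed $ra_i$. Backward induction thus reduces the game to three one-player problems. In each, the player stops at the peak if it beats her continuation value. In subgames starting after the peak, she stops at once as long as this remains profitable.

Player 1 stops at time $2$ exactly when $Z>a_1/w$. Player 2 then gets $0$, and otherwise she gets $2$. So player 2 stops at time $1$ exactly when $Z>a_1/w$. By waiting at time $0$, player 1 therefore receives $w\,\PP(Z>a_1/w)=w-a_1$. This is also what she receives by stopping at time $0$. Both choices give subgame-perfect equilibria. Player 2 gets $2$ if player 1 stops at time $0$, and less than $2$ if she waits.
\end{proof}

\end{document}
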